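# What Does Delay Robustness Cost? A Diluted Lai–Robbins Constant for Bandits with Anonymous Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards arrive late and anonymously, a learner may rely on a delay model to attribute them. Kang and Kumar asked whether a consistent algorithm can tolerate an $\epsilon$-contamination of that model. We ask how much regret such tolerance costs, in the worst case over contaminations. For exponential-family bandits with reward-independent delays, the exact coefficient of $\ln n$, in the supremum over nominal delay models, is the Lai–Robbins constant with each reward law $f_a$ in the divergence replaced by $(1-\epsilon)f_a+\epsilon f_*$, where $f_*$ is the optimal arm's law. One algorithm attains it for every $\epsilon<1$, knowing neither $\epsilon$ nor the delay model. The formula is correct within a factor $\min\{1/\epsilon,8/3\}$ for every individual nominal model, including zero delay. For Bernoulli rewards it grows like $(1-\epsilon)^{-2}$, against $(1-\epsilon)^{-1}$ for labeled rewards. With two Bernoulli arms, knowing the horizon removes the dilution entirely. Anytime algorithms are therefore worse than horizon-aware ones by an unbounded factor.

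## 1 Introduction

We consider bandits in which each reward arrives after a random delay, with no indication of the decision that produced it. Kang and Kumar [1] introduced *$\epsilon$-delay robustness* for this setting: an algorithm should remain consistent when the true delay laws are only within total variation distance $\epsilon$ of a given model. Under additional assumptions, they concluded that this requires the Graves–Lai constant to vanish.

In this paper, we treat robustness as something with a price. What is the smallest coefficient of $\ln n$ that can be guaranteed against all $\epsilon$-contaminations at once? In the supremum over nominal delay models, the answer is

$$\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_{\mathrm{KL}}\big((1-\epsilon)f_a+\epsilon f_*\,\big\|\,f_*\big)}. \tag{1}$$

Here $\Delta_a$ is the gap of arm $a$. Contamination hurts twice. It removes an $\epsilon$ fraction of the rewards of an arm under exploration, and it replaces them with old rewards of the optimal arm. A learner with small regret supplies those old rewards itself, because it plays the optimal arm almost all the time.

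Our negative result is that no algorithm escapes this dilution. Our positive result is that dilution is the only cost. In particular, robust algorithms exist for every $\epsilon<1$, although the Graves–Lai constant is positive.

For Bernoulli means $0.5$ and $0.4$, our results give the following coefficients.

| Setting | Coefficient of $\ln n$ |
|---|---|
| No contamination | $4.97$ |
| $\epsilon=1/2$, known horizon | $9.93$ |
| $\epsilon=1/2$, anytime, any nominal model | between $14.9$ and $20.0$ |
| $\epsilon=1/2$, anytime, supremum over nominal models | $19.97$ |

### 1.1 Related work

Pike-Burke et al. [2] obtained logarithmic regret from anonymous, aggregated feedback, given a bound on the mean delay. Wang, Wang and Huang [3] removed the need to know that bound. Both guarantees involve delay moments, which are unbounded on every total variation ball of positive radius. Both papers also remark on the absence of a lower bound specific to anonymous feedback. Our lower bound applies to aggregated feedback as well, since sums carry less information than separate rewards.

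For labeled rewards, Vernade, Cappé and Perchet [4] proved a Lai–Robbins-type bound with censoring. Lancewicki et al. [5] and Wu and Wager [6] gave bounds in terms of delay quantiles, which imply an $O((1-\epsilon)^{-1})$ price for contamination. We show that anonymity changes this order.

Salomon and Audibert [7] separated anytime from horizon-aware algorithms in terms of regret deviations. For expected logarithmic regret without delays, a doubling trick loses only an absolute constant factor [8]. Section 5 shows that this fails here.

We borrow several tools: growing blocks from [2, 3], leader–challenger comparisons as in [9], the count of potentially contaminating pulls from [1], and the change of measure of [10, 11]. The entropy estimate (6) is a form of the Poisson logarithmic Sobolev inequality of [12].

## 2 Preliminaries

### 2.1 Bandits with Anonymous Delayed Rewards

There are $K\ge2$ arms. Their reward laws belong to a nondegenerate exponential family with densities proportional to $e^{\theta x}$, where $\theta$ ranges over an open interval. Examples are Bernoulli, Poisson and fixed-variance Gaussian laws.

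A model $f=(f_a)$ has means $\mu_a$, best mean $\mu_*$ and gaps $\Delta_a=\mu_*-\mu_a$. All optimal arms have the same law $f_*$. If $\mu_a<\mu_b$, then $f_a/f_b$ is a decreasing exponential function, so $f_b$ stochastically dominates $f_a$.

Arm $a$ has a delay law $D_a$ on $\{0,1,\dots,\infty\}$. In round $t$:

1. The learner chooses an arm $a_t$.
2. A reward with law $f_{a_t}$ and a delay with law $D_{a_t}$ are drawn, independently of each other and of the past.
3. The learner observes the unlabeled multiset of rewards due in round $t$.

As in [1], an algorithm $A$ maps histories to distributions over arms and is not given the horizon. With $N_a(n)$ the number of pulls of $a$ by round $n$, its regret is $\mathrm{Reg}_{f,D,A}(n)=\sum_a\Delta_a\mathbb E N_a(n)$.

### 2.2 The Graves–Lai Constant and Its Dilution

In this setting the Graves–Lai constant [10, 13] is $\mathcal C(f)=\sum_{\Delta_a>0}\Delta_a/D_{\mathrm{KL}}(f_a\|f_*)$. Throughout, $0<\epsilon<1$ and $p=1-\epsilon$. For a background rate $\beta\ge0$, define

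$$I_a(\beta)=(p+\beta)\,D_{\mathrm{KL}}\Big(\frac{pf_a+\beta f_*}{p+\beta}\,\Big\|\,f_*\Big),\qquad \mathcal C_{\epsilon,\beta}(f)=\sum_{\Delta_a>0}\frac{\Delta_a}{I_a(\beta)}.$$

Thus $\mathcal C_{\epsilon,0}(f)=\mathcal C(f)/p$, and $\mathcal C_{\epsilon,\epsilon}(f)$ is (1). The latter is continuous in $\epsilon$ and tends to $\mathcal C(f)$ as $\epsilon\to0$.

**Lemma 2.1.** *For a suboptimal arm, $I_a$ is continuous and strictly decreasing, and $I_a(\epsilon^2)\le\min\{1/\epsilon,8/3\}\,I_a(\epsilon)$.*

*Proof.* Write $\mathrm{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$. Let $\lambda=f_a/f_*$ and $\xi=p(\lambda-1)\ge-p$. Taking expectations under $f_*$, Taylor's formula gives

$$I_a(\beta)=\mathrm{Ent}(\beta+p\lambda)=\mathbb E\int_0^1\frac{(1-t)\,\xi^2}{\beta+p+t\xi}\,dt. \tag{2}$$

This proves continuity and monotonicity. The factor $1/\epsilon$ follows from $p+t\xi\ge0$.

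Next let $s=p+\epsilon^2\ge3/4$. Where $\xi\ge0$, the integrands at $\beta=\epsilon^2$ and $\beta=\epsilon$ have ratio at most $1/s$. Where $\xi<0$, we have $s+t\xi\ge s(1-t)$. The first integral is then at most $\xi^2/s$, while the second is at least $\xi^2/2$. ∎

## 3 Main Model: Uniform $\epsilon$-delay Robustness

A *nominal model* $\hat D$ is a delay law with no mass at infinity. Each arm may have its own contamination of it. Define

$$\mathrm{Reg}^\epsilon_{f,A}(n)=\sup\big\{\mathrm{Reg}_{f,D,A}(n):\ d_{TV}(D_a,\hat D)\le\epsilon\text{ for all }a\big\}.$$

**Definition 3.1.** An algorithm is *uniformly $\epsilon$-delay robust* at $\hat D$ if $\mathrm{Reg}^\epsilon_{f,A}(n)=o(n^q)$ for every $f$ and $q>0$. The *price* $\mathcal P_\epsilon(f,\hat D)$ is the infimum of $\limsup_n\mathrm{Reg}^\epsilon_{f,A}(n)/\ln n$ over such algorithms.

This implies robustness in the sense of [1], which asks for consistency under each contamination. Uniformity means that the time at which the guarantee takes effect does not depend on the unknown contamination.

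## 4 Main Results

### 4.1 Negative Result: Robustness Requires Dilution

Let $U_d$ be the uniform law on $\{1,\dots,d\}$. The algorithms below may know both $\hat D$ and $\epsilon$.

**Theorem 4.1.** *Fix $f$ and $\epsilon$.*

*(i) For every $\hat D$, every algorithm that is uniformly $\epsilon$-delay robust at $\hat D$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathrm{Reg}^\epsilon_{f,A}(n)}{\ln n}\ge\mathcal C_{\epsilon,\epsilon^2}(f).$$

*(ii) For every $\eta>0$ there is $d_0$ such that, for $\hat D=U_d$ with $d\ge d_0$, the right side can be replaced by $\mathcal C_{\epsilon,\epsilon}(f)-\eta$.*

The idea of the proof (Appendix A) is to spread almost an $\epsilon$ fraction of the optimal arm's rewards over about $(\ln n)^{12}$ rounds. This period is so short that an anytime algorithm explores very little before the backlog has formed. It is also so long that, during exploration, the backlog is indistinguishable from an independent Poisson stream of samples from $f_*$.

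### 4.2 Positive Result: Dilution Is the Only Cost

Let $\mathcal D(\epsilon,d)$ be the set of delay profiles with $D_a([0,d])\ge1-\epsilon$ for every arm. We construct one algorithm for all these sets. It keeps a *leader* and occasionally tests a *challenger* against it.

#### 4.2.1 Active epochs

Epoch $j$ consists of rounds $2^j,\dots,2^{j+1}-1$. Its parameters are

$$L=\lfloor j^{1/5}\rfloor,\quad m=L\Big\lfloor\frac{2^j}{2Kj^3L}\Big\rfloor,\quad F=2^{j-\sqrt j}+Kj^3L,\quad h_j=j\ln2+j^{3/4}.$$

Choose $j_0=j_0(K)$ such that, for all $j\ge j_0$,

$$L\ge2,\qquad FL^3e^{L^2}\le m,\qquad 2L\,e^{-m/(2L^5)}\le e^{-j^2}. \tag{3}$$

Epoch $j$ is *active* if $j\ge j_0$ and the current leader was played in all but at most $2^{j-\sqrt j}$ earlier rounds.

#### 4.2.2 Trials

Enumerate the positive nonincreasing step functions on $\mathbb R$ with finitely many steps and rational breakpoints and values. Let $\Phi_L$ consist of those among the first $L$ that are bounded by $L$.

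A *trial* of challenger $a$ against leader $b$ lasts $2m$ rounds. Divide its second half into $m/L$ windows of length $L$, and choose one uniformly at random. Play $a$ in that window and $b$ in all other rounds.

If fewer than $m/L$ rewards arrive in the first half, set $Z^-=0$. Otherwise, let $\hat c_\varphi$ be the average of $\varphi$ over those rewards, and set

$$Z^-=\min\Big\{L^2,\ \max_{\varphi\in\Phi_L}\Big(\sum_{x\text{ arriving in the window}}\ln\frac{\varphi(x)}{\hat c_\varphi+1/L}\Big)^{+}\Big\}-\ln(L+3).$$

An empty maximum is zero. The score $Z^-$ measures evidence that $a$ is worse than $b$. Define $Z^+$ in the same way after negating all rewards. Both scores lie in $[-L^2,L^2]$.

#### 4.2.3 Algorithm Probe-at-Random (PaR)

**Algorithm 1.** Choose any leader $b$, and set $S_{b',a}=0$ for all pairs of arms. In an inactive epoch, play $b$ throughout. In an active epoch $j$:

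1. For each $a\ne b$, replace $S_{b,a}$ by $\max\{S_{b,a},0\}$ and set $T_a=0$.
2. For each $a\ne b$ in turn, run consecutive trials while $S_{b,a}<h_j$, up to $j^3$ trials. After each, add $Z^-$ to $S_{b,a}$ and $Z^+$ to $T_a$.
3. Play $b$ for the rest of the epoch.
4. If $T_a\ge j^2$ for some $a$, make one such arm the leader.

#### 4.2.4 Analysis of algorithm PaR

Draw in advance a delay $d_{t,a}$ for every round and arm. Let $\mathbb E_0$ denote expectation given this entire array and the history before a trial. The following lemmas are proved in Appendix B.

The first shows that no pattern of delays creates systematic false evidence.

**Lemma 4.2.** *If $\mu_a\ge\mu_b$, then $\mathbb E_0e^{Z^-}\le1$. If $\mu_a\le\mu_b$, then $\mathbb E_0e^{Z^+}\le1$.*

The second shows that true evidence accumulates at the diluted rate.

**Lemma 4.3.** *Fix $f,\epsilon,d$ and $\eta>0$. For all large $j$, uniformly over $\mathcal D(\epsilon,d)$, there is an event $\mathcal R_j$ of probability at least $1-e^{-j^2}$, determined by the delay array, on which every trial in epoch $j$ with $\mu_a<\mu_b$ satisfies*
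$$\mathbb E_0Z^-\ge\big(D_{\mathrm{KL}}(pf_a+\epsilon f_b\|f_b)-\eta\big)L.$$
*The same holds for $Z^+$ when $\mu_a>\mu_b$.*

**Lemma 4.4.** *The expected number of rounds with a suboptimal leader is bounded uniformly over $\mathcal D(\epsilon,d)$.*

**Theorem 4.5.** *For every $f$, $\epsilon$ and $d$, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \sup_{D\in\mathcal D(\epsilon,d)}\frac{\mathrm{Reg}_{f,D,\mathrm{PaR}}(n)}{\ln n}\le\mathcal C_{\epsilon,\epsilon}(f).$$

See Appendix B.4 for the proof.

For every $\epsilon'>\epsilon$, the $\epsilon$-ball around $\hat D$ lies in some $\mathcal D(\epsilon',d)$. Letting $\epsilon'\downarrow\epsilon$ and combining the two theorems with Lemma 2.1 gives our main conclusion.

**Corollary 4.6.** *Algorithm 1 is uniformly $\epsilon$-delay robust for every $\epsilon<1$ and every $\hat D$. Moreover,*
$$\max\{\epsilon,3/8\}\,\mathcal C_{\epsilon,\epsilon}(f)\le\mathcal P_\epsilon(f,\hat D)\le\mathcal C_{\epsilon,\epsilon}(f),\qquad \sup_{\hat D}\mathcal P_\epsilon(f,\hat D)=\mathcal C_{\epsilon,\epsilon}(f).$$

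**Corollary 4.7.** *Every problem in the decision-making framework of [1] with finitely many decisions, rewards in $[0,1]$ and reward-independent delays has a uniformly $\epsilon$-delay robust algorithm. Its coefficient of $\ln n$ is at most $\sum_{\Delta_a>0}1/(2p^2\Delta_a)$.*

*Proof.* Ignore side observations, and replace each arriving reward $x$ by a Bernoulli$(x)$ variable. Apply Theorem 4.5 and Pinsker's inequality. The proof of that theorem also covers Bernoulli means $0$ and $1$ (Appendix B.2). ∎

Theorem 4.1 of [1] asserts, under its Assumptions 4.2–4.5, that robustness requires $\mathcal C(f)=0$. These corollaries show that this conclusion fails for ordinary Bernoulli and Gaussian bandits with reward-independent delays. Assumption 4.4 of [1] bounds every gap by a quantity that vanishes with the contamination level in these families. Its proof also allows the contaminating delays to carry a different reward law.

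## 5 Separation of anytime and known-horizon robustness

We now allow a different algorithm $A_n$ for each horizon $n$. Call the sequence uniformly $\epsilon$-delay robust if $\mathrm{Reg}^\epsilon_{f,A_n}(n)=o(n^q)$ for all $f$ and $q>0$.

**Theorem 5.1.** *For two Bernoulli arms, there is a sequence $(A_n)$ such that, for every $f$, $\epsilon$ and $\hat D$,*
$$\lim_{n\to\infty}\frac{\mathrm{Reg}^\epsilon_{f,A_n}(n)}{\ln n}=\frac{\mathcal C(f)}{1-\epsilon}.$$
*No uniformly $\epsilon$-delay robust sequence has a smaller lower limit.*

See Appendix C for the proof. The algorithm identifies the worse arm in a short pilot. It then completes all exploration before the better arm has built up a backlog.

By Lemma 2.1 and Theorem 4.1(i), when the means differ, anytime algorithms are strictly worse for every $\epsilon$ and every nominal model. Equation (2) gives $I_a(\epsilon^2)\le p^2\chi^2(f_a\|f_*)/(2\epsilon^2)$. The ratio of the two optimal coefficients is therefore at least

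$$\frac{2\epsilon^2}{1-\epsilon}\cdot\frac{D_{\mathrm{KL}}(f_a\|f_*)}{\chi^2(f_a\|f_*)},$$

which diverges as $\epsilon\to1$. Hence no doubling trick preserves robust regret up to an absolute constant. A restart clears the learner's memory, but the pending rewards still arrive.

## 6 Conclusions

We determined the worst-case price of $\epsilon$-delay robustness for exponential-family bandits. It is finite for every $\epsilon<1$, attainable without a delay model, and strictly larger than the price of losing an $\epsilon$ fraction of the rewards.

Our guarantees are asymptotic, and Algorithm 1 is not tuned for practical horizons. For an individual nominal model, we locate the price only between $\mathcal C_{\epsilon,\epsilon^2}$ and $\mathcal C_{\epsilon,\epsilon}$. Its exact value remains open, as does the known-horizon price for three or more arms.

## References

[1] E. H. Kang and P. R. Kumar. "Is O(log N) practical? Near-equivalence between delay robustness and bounded regret in bandits and RL". NeurIPS, 2024.

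[2] C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder. "Bandits with delayed, aggregated anonymous feedback". ICML, 2018.

[3] S. Wang, H. Wang and L. Huang. "Adaptive algorithms for multi-armed bandit with composite and anonymous feedback". AAAI, 2021.

[4] C. Vernade, O. Cappé and V. Perchet. "Stochastic bandit models for delayed conversions". UAI, 2017.

[5] T. Lancewicki, S. Segal, T. Koren and Y. Mansour. "Stochastic multi-armed bandits with unrestricted delay distributions". ICML, 2021.

[6] H. Wu and S. Wager. "Thompson sampling with unrestricted delays". EC, 2022.

[7] A. Salomon and J.-Y. Audibert. "Robustness of anytime bandit policies". arXiv:1107.4506.

[8] L. Besson and E. Kaufmann. "What doubling tricks can and can't do for multi-armed bandits". arXiv:1803.06971.

[9] H. P. Chan. "The multi-armed bandit problem: an efficient nonparametric solution". Annals of Statistics 48 (2020).

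[10] T. L. Lai and H. Robbins. "Asymptotically efficient adaptive allocation rules". Advances in Applied Mathematics 6 (1985).

[11] A. Garivier, P. Ménard and G. Stoltz. "Explore first, exploit next: the true shape of regret in bandit problems". Mathematics of Operations Research 44 (2019).

[12] L. Wu. "A new modified logarithmic Sobolev inequality for Poisson point processes and several applications". Probability Theory and Related Fields 118 (2000).

[13] T. L. Graves and T. L. Lai. "Asymptotically efficient adaptive choice of control laws in controlled Markov chains". SIAM Journal on Control and Optimization 35 (1997).

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Theorem 4.1

A learner can hold each arrival for an independent time with law $\hat D$ before passing it to $A$. Since $d_{TV}(D_a*\hat D,\hat D)\le d_{TV}(D_a,\delta_0)$, part (i) reduces to $\hat D=\delta_0$. We therefore take $\hat D=\delta_0$, with $d=0$, or $\hat D=U_d$.

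Fix $\nu\in(0,\epsilon)$, and put $\gamma=\epsilon-\nu$, $\ell=\ln n$ and $M=\lceil\ell^{12}\rceil$. Throughout this appendix, "optimal" refers to $f$. Use the delay laws

$$p\hat D+\nu U_M+\gamma\delta_\infty\ \text{ for optimal arms},\qquad p\hat D+\epsilon\delta_\infty\ \text{ for the others}. \tag{4}$$

Call rewards from the three components *prompt*, *late* and *lost*. Infinite delays could be replaced by $n+d+1$.

Fix a suboptimal arm $a$. Obtain $g$ from $f$ by replacing $f_a$ with a law $g_a$ of mean above $\mu_*$. Put

$$\kappa=D_{\mathrm{KL}}(f_a\|f_*),\qquad\rho=\max\big\{\mathbb E_{f_a}\ln(f_*/g_a),\ \mathbb E_{f_*}\ln(f_*/g_a)\big\}.$$

In an exponential family, $\rho\to0$ as the mean of $g_a$ decreases to $\mu_*$.

Let $E$ be the event that at most $\ell^2$ suboptimal pulls occur by round $n$. Modify the algorithm so that, once this count exceeds $\ell^2$ or round $n$ has passed, it plays a fixed optimal arm until round $n+d$. This preserves the probability of $E$ in every model and does not increase $N_a(n)$.

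Let $H$ be the set of rounds $t>M$ such that $a$ is pulled in $[t-d,t]$. Then $|H|=O(\ell^2)$. Define the *Poisson model* $\tilde P$ by discarding late rewards due in $H$. Each round of $H$ instead receives an independent Poisson$(\nu)$ number of samples from $f_*$.

**Lemma A.1.** *Under both $f$ and $g$, uniformly over $[0,1]$-valued functions $Y$ of the history,*
$$\mathbb EY\le(1+o(1))\tilde{\mathbb E}Y+n^{-\omega(1)},\qquad\tilde{\mathbb E}Y\le(1+o(1))\mathbb EY+n^{-\omega(1)}.$$

**Lemma A.2.** *Given $\eta>0$, there are $\nu$ and $d_0$, depending only on $f,\epsilon,\eta$, such that the laws of the history satisfy*
$$D_{\mathrm{KL}}(\tilde P_f\|\tilde P_g)\le(I+\eta+\rho)\,\tilde{\mathbb E}_fN_a(n)+(\kappa+\rho)\,\tilde{\mathbb E}_fN_a(M).$$
*Here $I=I_a(\epsilon^2)$ if $\hat D=\delta_0$, and $I=I_a(\epsilon)$ if $\hat D=U_d$ with $d\ge d_0$.*

Pass to a subsequence realizing the lower limit in the theorem, which we may assume finite. Then $P_f(E)\to1$ by Markov's inequality. On $E$, the regret under $g$ is of order $n$, so uniform robustness gives $P_g(E)\le n^{-1+o(1)}$. Lemma A.1 and data processing yield

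$$D_{\mathrm{KL}}(\tilde P_f\|\tilde P_g)\ge\tilde P_f(E)\ln\frac1{\tilde P_g(E)}-\ln2\ge(1-o(1))\ell.$$

The true and Poisson models agree up to round $M$. Hence

$$\tilde{\mathbb E}_fN_a(M)\le\mathrm{Reg}^\epsilon_{f,A}(M)/\Delta_a=o(\ell).$$

This is the only use of the anytime property.

Apply Lemma A.2, and then Lemma A.1 with $Y=N_a(n)/(\ell^2+1)$. We obtain $\mathbb E_fN_a(n)\ge(1-o(1))\ell/(I+\eta+\rho)$. The profile (4) is the same for all $a$, so we may sum over arms. Letting $\rho\to0$ and taking $\eta$ small proves both parts. ∎

### A.1 Proof of Lemma A.1

Draw in advance, for every round, a component and a delay from the first law in (4), to be used if an optimal arm is pulled. Call an optimal pull *unresolved* if it is lost, or if it is late and due in $H$. Let $B_t$ count the late arrivals in round $t\in H$, or the Poisson arrivals in the Poisson model.

The *record* lists:

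- the actions and the set of unresolved pulls;
- the component, delay and reward of every other pull;
- each $B_t$, with the corresponding values in random order.

The record determines the history. Its likelihood is the product of the algorithm's action probabilities and the likelihood of the remaining entries when the actions, and hence $H$, are fixed in advance. The two models therefore differ only in the conditional law of $(B_t)_{t\in H}$ given the unresolved pulls, computed for fixed actions.

Call a record *typical* if, for every $t\in H$, we have $B_t\le\ell$ and the number of unresolved pulls in $[t-M,t-1]$ is within $2\ell^7$ of $\gamma M$.

Records are typical with probability $1-n^{-\omega(1)}$ in both models. Indeed, by Hoeffding's inequality, all windows of length $M$ contain $\gamma M\pm\ell^7$ pre-drawn losses with that probability. A given round receives more than $\ell$ pre-drawn late rewards, or more than $\ell$ Poisson rewards, with probability at most $2/\lfloor\ell\rfloor!=n^{-\omega(1)}$. Outside these exceptions, unresolved pulls and pre-drawn losses differ in $O(\ell^3)$ rounds.

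Fix a typical record, and put $k_s=|H\cap(s,s+M]|$. In the true model, the unresolved pulls are conditionally independent. Pull $s$ lands in each of its $k_s$ available rounds with probability

$$q_s=\frac{\nu/M}{\gamma+\nu k_s/M}=\frac{\nu}{\gamma M}\big(1+O(\ell^{-10})\big).$$

Since $\sum_tB_t=O(\ell^3)$, the number of ways to assign distinct unresolved pulls to the arrivals is

$$\prod_{t\in H}\frac{[\gamma M(1+O(\ell^{-5}))]^{B_t}}{B_t!}.$$

For each assignment, the remaining unresolved pulls are all lost with probability

$$\prod_s(1-k_sq_s)=\exp\big(-\nu|H|(1+O(\ell^{-5}))\big).$$

Multiplying these factors and the $q_s$ of the assigned pulls gives $e^{O(\ell^{-2})}\prod_te^{-\nu}\nu^{B_t}/B_t!$. The likelihood ratio is thus $1+o(1)$ uniformly on typical records. ∎

### A.2 Proof of Lemma A.2

**Replacing $g_a$ by $f_*$.** Consider a shuffled sample of $k$ rewards of arm $a$ and some samples from $f_*$. The counts may be random, with a law that does not depend on the model. Let $P,Q,Q_0$ be the laws of the sample when arm $a$ has law $f_a,g_a,f_*$.

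Given the total size $N$, Jensen's inequality gives

$$\ln\frac{dQ_0}{dQ}(x)\le\sum_{i=1}^N\Pr(i\text{ comes from }a\mid N)\ln\frac{f_*}{g_a}(x_i).$$

Under $P$, given $N$, the law of each coordinate is a mixture of $f_a$ and $f_*$. Therefore

$$D_{\mathrm{KL}}(P\|Q)\le D_{\mathrm{KL}}(P\|Q_0)+\rho\,\mathbb Ek. \tag{5}$$

We apply the chain rule to an enlarged transcript, leaving the algorithm unchanged. The transcript reveals at the outset the algorithm's seed and all random variables of arms other than $a$. Pulls of $a$ up to round $M$ are revealed completely, at a cost of at most $\kappa+\rho$ each.

**Case $\hat D=\delta_0$.** Each later pull of $a$ produces a fresh sample. It contains one reward of $a$ with probability $p$, together with a Poisson process of intensity $\nu f_*$. Relative to that Poisson process, $P$ has density

$$V=\epsilon+\frac p\nu\sum_{i=1}^N\lambda(x_i),$$

and $Q_0$ has density $\mathbb E[V\mid N]$. Hence

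$$D_{\mathrm{KL}}(P\|Q_0)=\mathbb E\,\mathrm{Ent}(V\mid N)\le\mathbb E\sum_{i=1}^N\mathrm{Ent}_i(V)\le\nu\,\mathrm{Ent}\Big(\epsilon+\frac p\nu\lambda\Big)=I_a(\nu\epsilon). \tag{6}$$

Above,

- $\mathrm{Ent}_i$ is entropy in coordinate $i$, with the other coordinates fixed.
- The first inequality is subadditivity of entropy for a nonnegative function of independent variables [14, Chapter 4].
- The second uses $\mathbb EN=\nu$ and the fact that $\mathrm{Ent}(c+Y)$ decreases in $c$, as in (2).

Apply (5) and choose $\nu$ close to $\epsilon$.

**Case $\hat D=U_d$.** Let $\Psi(k,z)$ be $D_{\mathrm{KL}}(P\|Q_0)$ for exactly $k$ rewards of $a$ and $z$ samples from $f_*$. We need three properties.

1. *$\Psi$ is subadditive, with $\Psi(0,z)=0$ and $\Psi(1,0)=\kappa$.* Subadditivity is data processing for merging two samples.
2. *With $N=k+z$ and $\bar f=(kf_a+zf_*)/N$, we have $\Psi(k,z)\le N\,D_{\mathrm{KL}}(\bar f\|f_*)+\ln(N+1)$.* Indeed, $k$ is a mode of Binomial$(N,k/N)$, so $P\le(N+1)\bar f^{\otimes N}$. Each marginal of $P$ is $\bar f$.
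3. *$\Psi(1,r)\to0$ as $r\to\infty$.* It equals $\mathbb E[\bar\lambda\ln\bar\lambda]$, where $\bar\lambda$ averages $r+1$ independent copies of $\lambda$ under $f_*$. We have $\bar\lambda\to1$ almost surely. Convexity and $\kappa<\infty$ give uniform integrability.

Fix $\eta'>0$. Make the following choices in order, simultaneously for all suboptimal arms.

- By properties 2 and 3, choose positive integers $u,v,r$ with $v/u<\epsilon/p$, $\Psi(u,v)\le u(I/p+\eta')$ and $\Psi(1,r)\le\eta'$.
- Choose $\nu<\epsilon$ and $\zeta>0$ with $(p+\zeta)v/u+2\zeta\le\nu$.
- Choose an integer $W$ with $\zeta W\ge\max\{ur,2,1/\eta'\}$ and $\Pr(\mathrm{Poisson}(\nu W)<(\nu-\zeta)W)\le\eta'$.
- Set $d_0=\lceil2W/\eta'\rceil$.

Partition time into cells of length $W$. A prompt reward of $a$ generated at $s>M$ is *pooled* if its arrival cell lies inside $(s,s+d]$. At each such pull, the transcript reveals whether the reward is lost, pooled or neither. For a pooled reward it reveals only the cell. The last case has probability at most $2W/d\le\eta'$, and there it reveals everything.

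At the start of a cell with $k\ge1$ pooled rewards, reveal the number $z$ of Poisson arrivals in it. The whole cell lies in $H$, so $z$ is a fresh Poisson$(\nu W)$ variable. Then reveal the $k+z$ pairs of time and value, without labels. Their times are independent and uniform on the cell, whatever their origin. By (5), this costs at most $\Psi(k,z)+\rho k$. Poisson arrivals in other cells cost nothing.

Put $k_0=\lfloor(p+\zeta)W\rfloor$, and suppose $z\ge(\nu-\zeta)W$. Split $\min\{k,k_0\}$ of the pooled rewards into groups of $u$ and fewer than $u$ singletons. Give each group $v$ background samples and each singleton $r$. This uses at most $(p+\zeta)Wv/u+ur\le z$ samples. For smaller $z$, use $\Psi(k,z)\le\kappa k$. Subadditivity gives

$$\mathbb E_z\Psi(k,z)\le(I/p+\eta'+\kappa\eta')k+\kappa(k-k_0)^+.$$

For a fixed cell, let $\Lambda$ be the sum, over pulls of $a$, of their conditional probabilities of being pooled there. At most $d$ pulls contribute, each $pW/d$, so $\Lambda\le pW$. Orthogonality of martingale increments gives $\tilde{\mathbb E}(k-\Lambda)^2\le\tilde{\mathbb E}k$. Since $k_0-\Lambda\ge\zeta W/2$ and $(x-y)^+\le x^2/(4y)$ for $y>0$,

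$$\tilde{\mathbb E}(k-k_0)^+\le\frac{\tilde{\mathbb E}k}{2\zeta W}\le\eta'\,\tilde{\mathbb E}k.$$

The expected number of pooled rewards is at most $p\,\tilde{\mathbb E}N_a(n)$. The total cost of pulls after round $M$ is therefore at most $(I+(1+3\kappa)\eta'+\rho)\tilde{\mathbb E}N_a(n)$. Take $\eta'$ small. ∎

## B Proof of Lemmas 4.2–4.4 and Theorem 4.5

Given the delay array and the history, rewards that have not yet arrived are independent, with the laws of their arms. During a trial, call a reward *foreign* if it comes from a non-leader pull made before the trial. There are at most $F$ foreign rewards. Their arrival times are fixed before the window is drawn, so their expected number in the window is at most $FL/m$.

Suppose at least $m/L$ rewards arrive in the first half. By (3), foreign rewards bias each $\hat c_\varphi$ by at most $FL^2/m\le1/(2L)$. Hoeffding's inequality and (3) then give, with conditional probability at least $1-e^{-j^2}$,

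$$|\hat c_\varphi-\mathbb E_{f_b}\varphi|\le1/L\quad\text{for all }\varphi\in\Phi_L. \tag{7}$$

It suffices to analyze $Z^-$, since negating rewards reverses the order of the arms.

### B.1 Proof of Lemma 4.2

The number of arrivals in the first half is determined by the conditioning. If it is below $m/L$, then $Z^-=0$.

Otherwise, condition further on the first half and on the window. Suppose (7) holds and the window contains no foreign reward. Every reward in it then has law $f_a$ or $f_b$, and

$$\mathbb E_{f_a}\varphi\le\mathbb E_{f_b}\varphi\le\hat c_\varphi+1/L.$$

Each product $\prod_x\varphi(x)/(\hat c_\varphi+1/L)$ thus has expectation at most one. Bound the maximum of these products and $1$ by their sum, and use the cap $L^2$ on the exceptional events:

$$(L+3)\,\mathbb E_0e^{Z^-}\le1+L+e^{L^2}\big(e^{-j^2}+FL/m\big)\le L+3.\qquad∎$$

### B.2 Proof of Lemma 4.3

Let $I=D_{\mathrm{KL}}(pf_a+\epsilon f_b\|f_b)$. We may assume $\eta<I$. The function $pf_a/f_b+\epsilon$ is continuous, decreasing and at least $\epsilon$. Approximate it from below by our step functions. By monotone convergence, there is a step function $\varphi$ for which $\psi=\ln(\varphi/\mathbb E_{f_b}\varphi)$ satisfies

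$$p\,\mathbb E_{f_a}\psi+\epsilon\,\mathbb E_{f_b}\psi\ge I-\eta/3. \tag{8}$$

For Bernoulli means in $\{0,1\}$, as allowed in Corollary 4.7, a two-valued $\varphi$ works, with an infinite $I$ replaced by any finite number.

Jensen's inequality gives $\mathbb E_{f_b}\psi\le0$, so $\mathbb E_{f_a}\psi>0$. The function $\psi$ is bounded, and $\varphi\in\Phi_L$ for large $j$.

Fix a small $\zeta>0$. Each half of a trial is one of the first $2Kj^3$ blocks of length $m$ in its epoch. Let $\mathcal R_j$ be the event that, for every such block $B$ and every arm $c$,

$$\#\{t\in B:d_{t,c}\le d\}\ge(p-\zeta)m,\qquad\#\{t:d_{t,c}>d,\ t+d_{t,c}\in B\}\le(\epsilon+\zeta)m.$$

These are sums of independent indicators, with means at least $pm$ and at most $\epsilon m$. Chernoff's bound gives $\Pr(\mathcal R_j^c)\le e^{-j^2}$ for large $j$.

On $\mathcal R_j$, the first half receives at least $(p-\zeta)m-d\ge m/L$ rewards. Among arrivals in the window, let $n_a$ count those from the window's own pulls and $n_b$ those from the leader. Averaging over the window,

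$$\mathbb E_0n_a\ge(p-\zeta)L-d,\qquad n_a\le L,\qquad\mathbb E_0n_b\le(\epsilon+\zeta)L+d.$$

On (7), the sum for $\varphi$ in the score is at least $Y=\sum_x(\psi(x)-C/L)$, for a constant $C$. By the signs of the two expectations of $\psi$,

$$\mathbb E_0Y\ge L\big[(p-\zeta)\mathbb E_{f_a}\psi+(\epsilon+\zeta)\mathbb E_{f_b}\psi\big]-O(1).$$

It remains to account for the cap. The window's own rewards contribute at most $O(L)\le L^2$ to $Y$. Given the window, the leader's contribution has nonpositive mean and variance $O(n_b)$. Foreign rewards contribute $O(1)$ in expected absolute value. Hence $\mathbb E_0(Y-L^2)^+=O(\sqrt L)$, and

$$\mathbb E_0Z^-\ge\mathbb E_0Y-O(\sqrt L)-L^2e^{-j^2}-\ln(L+3).$$

Use (8), take $\zeta$ small, and then take $j$ large. ∎

### B.3 Proof of Lemma 4.4

We use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $e^x$ with probability at most $e^{-x}$.

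Call epoch $j$ *faulty* if either of the following occurs:

- An arm with $\mu_a\le\mu_b$ obtains $T_a\ge j^2$.
- An arm with $\mu_a>\mu_b$ receives all $j^3$ trials and obtains $T_a<j^2$.

The first event has probability at most $Ke^{-j^2}$ by Lemma 4.2. On $\mathcal R_j$, Lemma 4.3 and Azuma's inequality bound the second by $Ke^{-cj^3/L^2}$ for some $c>0$. An epoch is thus faulty with probability $O(e^{-j^2})$.

Let $j$ be large and put $w=K(\lceil\sqrt j\rceil+1)$. At any time, $S_{b,a}$ is the sum of its scores since the start of some epoch. By Lemma 4.2 and a union bound, the probability that some $S_{b,a}$ with $\mu_a>\mu_b$ reaches $h_{j-w}$ before epoch $j$ is at most $K^2je^{-h_{j-w}}$.

Suppose this does not happen, and epochs $j-w,\dots,j-1$ are not faulty. A leader in office at epoch $i$ in this range has an active epoch by $i+\lceil\sqrt j\rceil$, provided this is before $j$. This is because fewer than $2^i$ rounds precede epoch $i$, and inactive epochs add no non-leader pulls.

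If that leader is suboptimal, an optimal challenger receives all its trials, and the leader is replaced by a strictly better arm. An optimal leader is never replaced in this range. At most $K-1$ replacements are needed, so the leader in epoch $j$ is optimal. Consequently,

$$2^j\Pr(\text{leader in epoch }j\text{ is suboptimal})\le2^j\big(K^2je^{-h_{j-w}}+O(we^{-(j-w)^2})\big)\le e^{-j^{3/4}+O(\sqrt j)}.$$

This is summable, uniformly over $\mathcal D(\epsilon,d)$. ∎

### B.4 Proof of Theorem 4.5

By Lemma 4.4, it remains to count pulls in trials with an optimal leader. Let $n$ lie in epoch $J$, and put $j_1=\lceil J^{1/5}\rceil$. Trials before epoch $j_1$ use $O(j_1^{4.2})=o(J)$ challenger pulls.

Except with probability $O(e^{-j_1^2})$, every epoch $j\ge j_1$ satisfies $\mathcal R_j$ and is not faulty. The exception contributes $o(1)$, since there are only $O(J^5)$ challenger pulls. We may therefore fix a delay array satisfying all these $\mathcal R_j$, and count only trials of the first optimal leader $b$ in office from epoch $j_1$ on.

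Fix a suboptimal arm $a$, and let $Q_a$ count its pulls in these trials through epoch $J$. The first such trial starts with $S_{b,a}\ge0$. Resets only increase $S_{b,a}$, which never exceeds $h_J+J^{2/5}$. The scores of these trials therefore sum to at most $h_J+J^{2/5}$.

Whether a trial is counted is known when it starts. Lemma 4.3 thus gives

$$(I_a(\epsilon)-\eta)\,\mathbb EQ_a\le h_J+J^{2/5}=(1+o(1))\ln n.$$

Sum over arms and let $\eta\to0$. ∎

## C Proof of Theorem 5.1

Equal means give zero regret, so assume the means differ. Write $\mathrm{kl}$ for the Bernoulli divergence and $\ell=\ln n$.

**Lower bound.** Give both arms the delay law $p\hat D+\epsilon\delta_\infty$. Raise the mean of the suboptimal arm $a$ to $\mu'>\mu_*$. Even with labels revealed, the divergence between the two histories is at most $p\,\mathrm{kl}(\mu_a,\mu')\,\mathbb EN_a(n)$. Data processing with the event $\{N_a(n)\le n/2\}$ shows that it is at least $(1-o(1))\ell$. Let $\mu'\downarrow\mu_*$.

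**Algorithm.** To *sample an arm to $N$* means to play it until $\lceil N\rceil$ rewards have arrived during that stage, and to average the first $\lceil N\rceil$. Ties within a round are broken at random. Put $\delta=\ell^{-1/20}$.

1. Sample arm 1 to $\ell^{1/4}$ and then arm 2 to $\ell^{1/2}$. Let $b$ have the larger average $x$, and $a$ the other average $y$. Check that $x-y\ge8\delta$ and that at most $\ell^{3/4}$ rounds have elapsed.
2. Put $N'=\lceil\ell/\mathrm{kl}(y+4\delta,x-3\delta)\rceil$. Sample $a$ to $N'+\ell^{3/4}$. Check that its average is at most $y+3\delta$ and that at most $\ell^2$ rounds have elapsed.
3. Sample $b$ to $\ell^3$. Check that its average is at least $x-2\delta$, and then commit to $b$.

If any check fails, sample arm 1 to $\ell^4$ and arm 2 to $\ell^5$, and commit to the larger average.

**Analysis.** It suffices to bound the regret on each $\mathcal D(\epsilon,d)$, by the argument preceding Corollary 4.6. We use two facts.

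- Given the past, sampling to $N$ takes at most $\lceil N\rceil/p+d$ rounds in expectation. It takes at most $2\lceil N\rceil/p+d$ rounds except with probability $e^{-cN}$.
- Given the past, the delay array and the tie-breaking, the averaged rewards are independent. Those from the other arm number at most the rounds elapsed before the stage.

If the first check passes, then $\ell/\ln(1/\delta)\le N'=O(\ell^{1.1})$. In particular, $\ell^{3/4}/N'=o(\delta)$.

Suppose $b$ is suboptimal. Then $\mu_a\ge x-3\delta$ or $\mu_b<x-3\delta$. In the first case, passing step 2 requires the first $N'$ averaged rewards of $a$ to have average at most $y+4\delta$. By Chernoff's bound this has probability at most $1/n$. In the second case, Hoeffding's inequality bounds the probability of passing step 3 by $1/n$.

In the fallback, except with probability $o(1/n)$, both averages have bias $O(1/\ell)$ and the correct arm is chosen. Wrong commitments therefore cost $O(1)$ in total.

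Finally, the two facts and Hoeffding's inequality show that, except with probability $e^{-\Omega(\ell^{3/20})}$, both pilot averages are within $\delta$ of their arms' means and all checks pass. The exception contributes $o(1)$ to the sampling cost, since all stages have conditional expected length $O(\ell^5)$. The pilot costs $o(\ell)$.

When the pilot is accurate, $b$ is optimal and $N'=(1+o(1))\ell/\mathrm{kl}(\mu_a,\mu_*)$. Step 2 then has expected regret at most

$$(1+o(1))\frac{\Delta_a\,\ell}{p\,\mathrm{kl}(\mu_a,\mu_*)}=(1+o(1))\frac{\mathcal C(f)}{1-\epsilon}\ln n.\qquad∎$$
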